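# Nonlinearity, Nugget Effect and the Efficiency of Spatial Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spatio-temporal autoregression is often fitted by computing an estimate from the $T$ observations at each of $N$ sites and averaging over space. With least squares as the first step, correlated noise generally leaves a variance of order $1/T$, however large $N$ is. We ask whether other initial estimators can remove it. We consider stable first-order autoregressions, linear in a scalar parameter, with Gaussian noise whose known covariance has a nugget effect and a component common to all sites. We find the exact efficiency bound, for fixed $N$ and $T\to\infty$, for sums of site-wise statistics. If the model is linear, the $1/T$ term cannot be removed. If it is nonlinear, and the parameter is not an intercept, the information diverges with $N$ and is not $O(N^{1-\eta})$ for any $\eta>0$. For a known threshold and a twice differentiable spatial coefficient, an explicit first step attains the minimax rate $(NT)^{-2/3}$ up to a logarithmic factor, on regular designs with $T^{1/2}\ll N\le T^{2-\eta}$.

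*Keywords*: Disjunctive kriging; Efficiency bound; Infill asymptotics; Threshold autoregression; Two-step estimation; Wiener chaos

## 1 Introduction

This paper asks which initial estimator should be used when site-wise estimates are to be smoothed over space. Lu, Tjøstheim and Yao (2008) studied this two-step strategy under infill asymptotics, taking least squares as the first step in the parametric case; see also Zhang *et al.* (2003) and Lu *et al.* (2009). They showed that a nugget effect makes smoothing useful, but that the spatially continuous part of the noise leaves a variance term of order $1/T$ which does not decrease with $N$. Is this term the price of working site by site, or only the price of least squares? Under Gaussian noise least squares is efficient at each site, so one might expect the former.

The answer depends on whether the autoregression is linear. We work with a stable first-order model, a scalar parameter, and Gaussian noise with a known covariance, a nugget and a common component. Theorem 1 gives the exact efficiency bound for sums of site-wise statistics. Theorem 2 shows that the corresponding information is bounded in $N$ for linear models. It is unbounded for every nonlinear model, however small the nugget, provided the parameter is not an intercept. Theorem 3 proves the same dichotomy for a smoothly varying parameter when $T\to\infty$ and $N^2/T\to\infty$. Theorem 4 shows that, for threshold models with $N\le T^{2-\eta}$, a two-step estimator is within a logarithmic factor of the best procedure of any kind.

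The reason is that a Hermite polynomial of order $k$ in the noise has correlation at most $\rho^k$ between sites, where $1-\rho$ is the nugget. High orders therefore average out over space. Iterating a nonlinear function always puts a non-negligible part of the score into high orders, and an initial estimator can be built from that part.

Several ingredients are borrowed. Kriging each Hermite order separately is the disjunctive kriging of Matheron (1976). For independent discrete data, Amari (1989) computed the information retained by marginal summaries as a projection of the score; see also Han and Amari (1998). Chang (2002) used nonlinear instruments to make unit-wise statistics asymptotically independent in panels with unit roots. In stationary panels, common shocks are usually removed by bringing cross-sectional averages or estimated factors into each regression (Chudik and Pesaran 2015, Norkutė *et al.* 2021), whereas here no site uses data from any other. To our knowledge the bound for autoregressions, the dichotomy and the rates are new.

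## 2 Models and estimation methods

### 2.1 Spatio-temporal autoregression

Let $\mathbf s_1,\dots,\mathbf s_N$ be distinct sites in a bounded open convex set $\mathcal S\subset\mathbb R^2$. At each site we observe

$$Y_t(\mathbf s)=g\{Y_{t-1}(\mathbf s),\theta(\mathbf s)\}+\varepsilon_t(\mathbf s),\qquad g(y,\theta)=g_0(y)+\theta\phi(y),\qquad 1\le t\le T,\tag{2.1}$$

with $Y_0(\mathbf s)=0$. The parameter $\theta(\mathbf s)$ lies in a compact interval $\Theta$ of positive length.

**B1** The function $g_0$ is known and continuous, and $\phi$ is known, Borel and not zero. Both grow at most linearly. For some $\lambda<1$, $|g(y,\theta)|\le\lambda|y|+C$ for all $y$ and $\theta\in\Theta$.

**B2** The fields $\varepsilon_t(\cdot)$ are independent, centred and Gaussian, with known covariance $\Gamma_1(\mathbf s,\mathbf s')+(1-\rho)I(\mathbf s=\mathbf s')$. Here $\Gamma_1(\mathbf s,\mathbf s)=\rho<1$, and $\Gamma_1-\rho_0$ is positive semi-definite for some constant $\rho_0>0$.

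Thus $\varepsilon_t=\varepsilon_{1,t}+\varepsilon_{2,t}$, where $\varepsilon_{1,t}$ has covariance $\Gamma_1$ and $\varepsilon_{2,t}$ is an independent nugget. The condition on $\rho_0$ says that $\varepsilon_{1,t}$ has a component common to all sites. It holds for Matérn covariances on a bounded set, whose reproducing kernel Hilbert spaces contain the constants. The words "zero", "constant" and "affine" are understood up to Lebesgue null sets.

### 2.2 Two-step estimators

Let $\mathbf Y_n$ be the series at $\mathbf s_n$. A *two-step estimator* is any statistic

$$\widetilde\theta=\sum_{n=1}^NF_n(\mathbf Y_n),\qquad \sup_{\theta\in\Theta}E_\theta F_n^2<\infty.\tag{2.2}$$

The $F_n$ may depend on $T$, the design and the covariance. The class includes every spatial smoother with non-random weights, applied to any such initial estimators. We describe two initial estimators, suppressing the site.

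#### 2.2.1 Corrected least squares

Let $h_j$ be the orthonormal Hermite polynomials. For a finitely supported multi-index $\alpha=(\alpha_1,\alpha_2,\dots)$, put

$$H_\alpha(t)=\varepsilon_t\prod_{j\ge1}h_{\alpha_j}(\varepsilon_{t-j}),\qquad k(\alpha)=1+\sum_j\alpha_j.$$

These variables are orthonormal in $(t,\alpha)$. Let $E^*$ denote expectation for the stationary version of the series with parameter $\theta$, and define

$$c_\alpha(\theta)=E^*\{\varepsilon_t\phi(Y_{t-1})H_\alpha(t)\},\qquad J_k(\theta)=\sum_{k(\alpha)=k}c_\alpha^2,\qquad M(\theta)=E^*\phi(Y_t)^2.$$

Put $J_\infty=M-\sum_{k<\infty}J_k\ge0$. It vanishes exactly when the stationary $\phi(Y_t)$ is a function of the innovations, which we do not assume. For a sequence $v=(v_k)$ with a finite limit $v_\infty$, write $J_v=\sum_{k\le\infty}v_kJ_k$.

Let $\widehat\theta$ be the least squares estimator over $\Theta$. Let $H_\alpha(t;u)$ be $H_\alpha(t)$ computed from the residuals $e_t(u)=Y_t-g(Y_{t-1},u)$. Let $A_L$ be the set of $\alpha$ with order $k(\alpha)\le L$ and all lags at most $L$. Put

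$$\bar Z(u)=\frac1T\sum_{t>L}\Big\{v_\infty e_t(u)\phi(Y_{t-1})+\sum_{\alpha\in A_L}(v_{k(\alpha)}-v_\infty)c_\alpha(u)H_\alpha(t;u)\Big\}.$$

For a continuous function $a$ on $\Theta$ and a fixed $\theta_*\in\Theta$, define

$$F_{v,a}=\int_{\theta_*}^{\widehat\theta}a(u)J_v(u)\,du+a(\widehat\theta)\bar Z(\widehat\theta).\tag{2.3}$$

When $a=1/J_v$, the statistic $\theta_*+F_{v,a}$ is a one-step correction of $\widehat\theta$ which gives weight $v_k$ to the $k$th order of the score.

#### 2.2.2 A high-frequency instrument

Suppose $\phi(y)=y^\nu I(y>0)$ with $0\le\nu\le1$. Take a real Schwartz function $\psi$ whose Fourier transform is supported in $\{1\le|u|\le2\}$ and which satisfies $\int_0^\infty y^\nu\psi(y)dy\ne0$. Such a function exists because the Fourier transform of $\phi$ does not vanish on $(1,2)$. For $\omega\ge1$, let $\check\theta$ be the ratio

$$\frac{\sum_{t=2}^T\psi(\omega Y_{t-1})\{Y_t-g_0(Y_{t-1})\}}{\sum_{t=2}^T\psi(\omega Y_{t-1})\phi(Y_{t-1})},\tag{2.4}$$

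truncated to the set of points within distance 1 of $\Theta$. If the denominator vanishes, put $\check\theta=\theta_*$.

## 3 Variance reduction

Let $\mathbf R$ be the correlation matrix of the noise at the $N$ sites, and $\mathbf R^{\circ k}$ its $k$th entrywise power. A square integrable function $F$ of the noise at one site has an orthogonal expansion $\sum_kF^{(k)}$ by total Hermite degree. For such functions at sites $n$ and $n'$, Mehler's formula (see Janson 1997, Chapter 4) gives

$$E(F_nF_{n'})=\sum_{k\ge0}R_{nn'}^k\langle F_n^{(k)},F_{n'}^{(k)}\rangle,\tag{3.1}$$

where the inner product is computed with both functions evaluated at the same noise.

The score of a single series is $S=\sum_{t\le T}\varepsilon_t\phi(Y_{t-1})$. Its components are

$$S^{(k)}=\sum_{t\le T}\sum_{k(\alpha)=k}c^{(t)}_\alpha H_\alpha(t),$$

where $c_\alpha^{(t)}$ is defined like $c_\alpha$ but with $Y_0=0$, and is zero if $\alpha$ contains a lag $\ge t$. The following lemma concerns one site.

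**Lemma 1.** Let B1 and B2 hold, let $v$ be convergent and let $a$ be continuous.

(i) $J_v$ is continuous, and $T^{-1}\sum_kv_k\|S^{(k)}\|_2^2\to J_v(\theta)$ uniformly on $\Theta$.

(ii) If $L\to\infty$ slowly enough with $T$, then

$$F_{v,a}=\int_{\theta_*}^\theta aJ_v\,du+\frac{a(\theta)}T\sum_kv_kS^{(k)}+r,\qquad \sup_\Theta TE_\theta r^2\to0.$$

**Proof.** All bounds below are uniform in $\theta$. For each $p\ge1$, B1 gives a geometric drift condition for $1+|y|^p$, and the Gaussian transition density gives a minorization on bounded sets. By Harris' theorem (Hairer and Mattingly 2011), there are $C$ and $\kappa<1$ such that

$$|E\{f(Y_{t+j})\mid Y_t=y\}-E^*f|\le C\kappa^j(1+|y|^p)\quad\text{whenever }|f(y)|\le1+|y|^p.\tag{3.2}$$

In particular the moments of $Y_t$ are bounded in $t$.

Let $\mathcal F_t$ be the past up to time $t$. Let $f_t$ be a function of a fixed number of consecutive observations ending at $t$, with a given polynomial bound. By (3.2), the differences $E(f_t|\mathcal F_{t-j})-E(f_t|\mathcal F_{t-j-1})$ decay geometrically in $j$ in every $L^p$. Burkholder's inequality, applied for each $j$, yields

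$$\Big\|T^{-1}\sum_tf_t-E^*f_t\Big\|_p\le CT^{-1/2}.\tag{3.3}$$

For fixed $t$, the quantities $c^{(t)}_\alpha$ and $E\phi(Y_t)^2$ are continuous in $\theta$. Indeed, they are integrals of functions continuous in $\theta$ against a density continuous in $\theta$, and all moments are bounded. By (3.2) they converge uniformly to $c_\alpha$ and $M$. As $M$ is positive and continuous, (3.3) gives $\|\widehat\theta-\theta\|_p\le CT^{-1/2}$ for every $p$.

Let $\alpha$ have order $k$ and largest lag $d$, with $1\le d<t$. Among $0$ and the lags occurring in $\alpha$, two consecutive ones, $i<j$, are at least $d/k$ apart. Write $c_\alpha^{(t)}=E(UV)$, where $V$ is the product of the Hermite factors with lags $\ge j$. By the Cauchy–Schwarz inequality, $E(U|\mathcal F_{t-i-1})$ is a function of $Y_{t-i-1}$ bounded by $C(1+|Y_{t-i-1}|)$. The variable $V$ is $\mathcal F_{t-j}$-measurable with mean 0 and variance 1. Hence (3.2) gives $|c^{(t)}_\alpha|\le C\kappa^{d/k}$. There are at most $(d+1)^k$ such $\alpha$, so

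$$\sum_{k(\alpha)=k}\sup_{t,\theta}(c^{(t)}_\alpha)^2<\infty\quad\text{for each }k.\tag{3.4}$$

The expression in (i) is the average over $t$ of

$$v_\infty E\phi(Y_{t-1})^2+\sum_\alpha(v_{k(\alpha)}-v_\infty)(c^{(t)}_\alpha)^2.$$

Orders above $K$ contribute at most $C\sup_{k>K}|v_k-v_\infty|$ to the last sum. The lower orders converge uniformly to continuous limits, by (3.4). This proves (i).

For (ii), first fix $L$. The mean $\bar H_\alpha(u)=T^{-1}\sum_{t>L}H_\alpha(t;u)$ is a polynomial in $u-\theta$ whose coefficients satisfy (3.3). The constant and linear coefficients have stationary means $0$ and $-c_\alpha(\theta)$. Thus, in every $L^p$,

$$\bar H_\alpha(\widehat\theta)=\bar H_\alpha(\theta)-c_\alpha(\theta)(\widehat\theta-\theta)+O(T^{-1}).$$

The mean of $e_t(u)\phi(Y_{t-1})$ has the same expansion, with $M$ in place of $c_\alpha$. Since $a$, $c_\alpha$ and $J_v$ are uniformly continuous, we obtain, in $L^2$,

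$$r=a(\theta)\Big\{\bar Z(\theta)-\frac1T\sum_kv_kS^{(k)}\Big\}+a(\theta)(\widehat\theta-\theta)\sum_{\alpha\notin A_L}(v_{k(\alpha)}-v_\infty)c_\alpha^2+o(T^{-1/2}).$$

By orthonormality and the argument for (i), $T$ times the second moment of the term in braces converges uniformly to $\sum_{\alpha\notin A_L}(v_{k(\alpha)}-v_\infty)^2c_\alpha^2$. By (3.4), both sums over $\alpha\notin A_L$ tend to zero uniformly as $L\to\infty$. A diagonal choice of $L$ gives (ii). ∎

### 3.1 Constant parameter

Let $\theta(\mathbf s)\equiv\theta$. Define

$$\mathbf w_k=(\mathbf R^{\circ k})^{-1}\mathbf 1,\qquad N_k=\mathbf 1^\tau\mathbf w_k,\qquad \mathcal I_N(\theta)=\sum_{k\le\infty}N_kJ_k(\theta).$$

The number $N_k$ is the effective number of sites for order $k$. Since $\mathbf R^{\circ k}$ tends to the identity, $\mathbf w_k\to\mathbf 1$ and $N_\infty=N$.

**Theorem 1.** Let B1 and B2 hold and let $N$ be fixed. Then

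$$\lim_{T\to\infty}\ \inf_{\widetilde\theta}\ \sup_{\theta\in\Theta}\ T\,\mathcal I_N(\theta)\,E_\theta(\widetilde\theta-\theta)^2=1,$$

where the infimum is over all two-step estimators. The limit is attained by $\theta_*+\sum_nF_{v,a}(\mathbf Y_n)$, where site $n$ uses $v_k=w_{k,n}$ and $a=1/\mathcal I_N$, and $L\to\infty$ slowly enough.

**Theorem 2.** Let B1 and B2 hold, fix $\theta$, and take any design for each $N$.

(i) If $g(\cdot,\theta)$ and $\phi$ are affine, then $\mathcal I_N(\theta)\le M(\theta)/\rho_0^2$ for all $N$.

(ii) If $g(\cdot,\theta)$ is not affine and $\phi$ is not constant, then

$$\mathcal I_N(\theta)\to\infty\qquad\text{and}\qquad\limsup_{N\to\infty}\frac{\log\mathcal I_N(\theta)}{\log N}=1.$$

(iii) If $g(y,\theta)=\theta I(y>0)$, then $\mathcal I_N(\theta)\asymp N/\sqrt{\log N}$.

**Remark 1.** (i) Suppose $\Gamma_1\equiv\rho$, which is how a continuous $\Gamma_1$ looks inside a shrinking window. Then $1/N_k=\rho^k+(1-\rho^k)/N$. Give order $k$ the probability $J_k/M$. At interior points of $\Theta$, (3.1) shows that the average of the least squares estimators has asymptotic variance $(TM)^{-1}$ times the *arithmetic* mean of $1/N_k$. As $N\to\infty$ this becomes $T^{-1}\sum_k\rho^kJ_k/M^2$, the leading term in Theorem 1 of Lu *et al.* (2008). The bound $(T\mathcal I_N)^{-1}$ replaces the arithmetic mean by the *harmonic* mean.

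(ii) For $g(y,\theta)=\theta y$ only $J_2$ is non-zero, so $\mathcal I_N=N_2/(1-\theta^2)$. The average of the least squares estimators with weights $\mathbf w_2/N_2$ is then optimal at interior points. The Fisher information of the full data is $N/(1-\theta^2)$ per period, so in this model the restriction to two steps is costly.

(iii) The divergence in Theorem 2(ii) can come from the iteration alone. For $g(y,\theta)=\theta\sin y$ at $\theta=0$ we have $J_k\le1/(k-1)!$ and $J_\infty=0$, and (3.6) below shows that $\mathcal I_N$ is bounded. At every $\theta\ne0$ it is unbounded. We do not know whether the upper limit in Theorem 2(ii) is always a limit.

**Proof of Theorem 1.** Let $S_n$ be the score of $\mathbf Y_n$ and put $S^+=\sum_n\sum_kw_{k,n}S_n^{(k)}$. By (3.1) and $\mathbf R^{\circ k}\mathbf w_k=\mathbf 1$, every square integrable $F_n(\mathbf Y_n)$ satisfies

$$E(F_nS^+)=E(F_nS_n),\qquad\text{and}\qquad \mathcal J(\theta):=E(S^+)^2=\sum_kN_k\|S^{(k)}\|_2^2.$$

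Lemma 1(i) gives $\mathcal J/T\to\mathcal I_N$ uniformly, and $\mathcal I_N$ is positive and continuous.

Let $\beta(\theta)$ be the bias of an estimator (2.2). The density of $\mathbf Y_n$ is smooth in $\theta$, and $E_\theta|F_nS_n|$ is bounded on $\Theta$. By Fubini's theorem $\beta$ is absolutely continuous, and almost everywhere

$$1+\beta'=\sum_nE(F_nS_n)=\mathrm{Cov}(\widetilde\theta,S^+)\le\{\mathcal J\,\mathrm{Var}\,\widetilde\theta\}^{1/2}.$$

We now argue as for the van Trees inequality (Gill and Levit 1995). Let $\pi$ be a smooth density on $\Theta$, vanishing at the end points, with finite Fisher information. Then $1=\int(1+\beta')\pi+\int\beta\pi'$, and the Cauchy–Schwarz inequality yields

$$\int E_\theta(\widetilde\theta-\theta)^2\pi\,d\theta\ \ge\ \Big(\int\mathcal J\pi\,d\theta+\int\frac{\pi'^2}{\pi}\,d\theta\Big)^{-1}.\tag{3.5}$$

Let $T\to\infty$, and then let the support of $\pi$ shrink to a point. This proves the lower bound.

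For the estimator in the theorem, the functions $aJ_v$ of the $N$ sites add up to 1. Lemma 1(ii) therefore gives $\widetilde\theta-\theta=S^+/(T\mathcal I_N)+o(T^{-1/2})$ in $L^2$, uniformly in $\theta$. This proves the upper bound. ∎

Theorem 2 rests on the next lemma, which uses two classical results on entire functions.

**(P)** If $f_1,f_2$ are non-constant and $f_1\circ f_2$ has finite order, then $f_2$ is a polynomial or $f_1$ has order zero (Pólya 1926).

**(W)** A non-constant function of order less than $1/2$ has an unbounded minimum modulus $\min_{|\zeta|=r}|f(\zeta)|$. This is Wiman's theorem; see Boas (1954, Chapter 3).

**Lemma 2.** Let B1 and B2 hold and let $\phi$ be non-constant. If $J_\infty(\theta)=0$ and $\sum_kz^kJ_k(\theta)<\infty$ for some $z>1$, then $g=g(\cdot,\theta)$ is affine.

**Proof.** We use the stationary series. By assumption, $\phi(Y_0)$ is a function of the innovations whose Hermite components decay geometrically.

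*Step 1: analytic extension.* Put $V=g(Y_{-2})$, which is independent of $(\varepsilon_0,\varepsilon_{-1})$, and expand

$$\phi(Y_0)=\phi\{\varepsilon_0+g(\varepsilon_{-1}+V)\}=\sum_{i,j}a_{ij}(V)h_i(\varepsilon_0)h_j(\varepsilon_{-1}).$$

Then $E\sum z^{i+j}a_{ij}(V)^2\le\sum_kz^kJ_k<\infty$. Fix a value of $V$ for which the series $\sum z^{i+j}a_{ij}^2$ converges. Mehler's formula gives $\sum_jz^{-j}|h_j(\zeta)|^2\le Ce^{C|\zeta|^2}$ for complex $\zeta$. Hence the Hermite expansion converges locally uniformly on $\mathbb C^2$. After a shift of $y$, we obtain an entire function $f$ with

$$f(x,y)=\phi\{x+g(y)\}\ \text{ a.e. on }\mathbb R^2,\qquad |f(x,y)|\le Ce^{C(|x|^2+|y|^2)}.$$

Fixing $y$ shows that $\phi$ agrees almost everywhere with an entire function of finite order. Replace $\phi$ by this function. Then $g$ is continuous, and the identity holds everywhere on $\mathbb R^2$.

*Step 2: $g$ is entire.* Choose a real $x_0$ with $\phi'\{x_0+g(0)\}\ne0$. Inverting $\phi$ locally shows that $g$ is analytic near 0, with derivative

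$$q(y)=\partial_yf(x_0,y)/\partial_xf(x_0,y).$$

The function $q$ is meromorphic on $\mathbb C$. The germ of $g$ can be continued along any path avoiding the poles of $q$, and every continuation $G$ satisfies $\phi\{x+G(y)\}=f(x,y)$. Suppose that $q$ has a pole $y_0$. Note that $\phi\circ G=f(0,\cdot)$ is holomorphic at $y_0$.

If the pole has order $j+1\ge2$, then $G(y)\sim c(y-y_0)^{-j}$ as $y\to y_0$ with bounded argument, where $c\neq0$. By Rouché's theorem, $G$ takes all sufficiently large complex values there. Then $\phi$ is bounded, hence constant, a contradiction.

If the pole is simple with residue $\mu$, then $e^{G/\mu}$ is a local coordinate at $y_0$. Hence $\phi(u)=\Psi(e^{u/\mu})$ on a half-plane, with $\Psi$ holomorphic at 0. It follows that $\phi$ has period $2\pi i\mu$, and that $\Psi$ extends to an entire function for which the identity holds on $\mathbb C$. There are two cases.

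- If $\mu$ is purely imaginary, then $\phi$ is bounded on the upper or the lower closed half-plane. Being real on $\mathbb R$, it is bounded everywhere, a contradiction.
- Otherwise, the curve $e^{u/\mu}$, $u\in\mathbb R$, meets the circle $|\zeta|=r$ at $|u|=O(\log r)$. Since $\phi$ grows at most linearly on $\mathbb R$, the minimum modulus of $\{\Psi(\zeta)-\Psi(0)\}/\zeta$ tends to zero. By (P), $\Psi$ has order zero. By (W), $\Psi$ is constant, again a contradiction.

Thus $q$ has no pole and $G$ is entire. On $\mathbb R$, the difference $G-g$ is continuous, vanishes at 0, and takes values in the discrete group of periods of $\phi$. So $G=g$ on $\mathbb R$.

*Step 3: conclusion.* The function $\phi\circ G$ has finite order. By (P), either $G$ is a polynomial or $\phi$ has order zero. In the first case $g$ is affine, because it grows at most linearly. In the second case, (W) applied to $\{\phi(u)-\phi(0)\}/u$ shows that $\phi$ is affine.

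If $\phi$ is affine, then $Y_0$ is a function of the innovations with geometrically decaying components, and so is $g(Y_{-1})=Y_0-\varepsilon_0$. Unless $g$ is constant, we may repeat the argument with $g$ in place of $\phi$. Both alternatives then say that $g$ is affine. ∎

**Proof of Theorem 2.** We have $N_k=\max_{\mathbf u\neq0}(\mathbf 1^\tau\mathbf u)^2/\mathbf u^\tau\mathbf R^{\circ k}\mathbf u$. The off-diagonal entries of $\mathbf R$ are at most $\rho$ in absolute value. By B2 and the Schur product theorem, $\mathbf R^{\circ k}$ dominates both $\rho_0^k\mathbf 1\mathbf 1^\tau$ and $(1-\rho)\mathbf I$. Therefore

$$\frac N{1+N\rho^k}\le N_k\le\min\Big(\rho_0^{-k},\ \frac N{1-\rho}\Big).\tag{3.6}$$

(i) Here $\phi(Y_t)$ is affine in the innovations. Only $J_1$ and $J_2$ can be non-zero, and (3.6) applies.

(ii) By (3.6), $\mathcal I_N\le NM/(1-\rho)$. If $J_\infty>0$, then $\mathcal I_N\ge NJ_\infty$ and we are done. Otherwise, Lemma 2 shows that $\sum_kz^kJ_k=\infty$ for every $z>1$. By (3.6) and Fatou's lemma,

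$$\liminf_N\mathcal I_N\ge\sum_k\rho^{-k}J_k=\infty.$$

Suppose that $\mathcal I_N\le CN^{1-\eta}$ for all $N$. For $N=\lceil\rho^{-k}\rceil$ we have $N_k\ge N/3$, so $J_k\le3CN^{-\eta}\le3C\rho^{\eta k}$. This contradicts Lemma 2.

(iii) Run two copies of the series with standard Gaussian noises of correlation $1-\delta$, where $0<\delta\le1$. Let $p_t$ be the probability that their values of $I(Y_t>0)$ differ.

Changing only the previous indicator alters the current one with probability at most $1/2$. Changing only the current noise alters it with probability at most $C\sqrt\delta$. So $p_t\le p_{t-1}/2+C\sqrt\delta$. Conversely, whatever the two previous indicators are, the current ones differ with probability at least $c\sqrt\delta$. Thus $p_t\asymp\sqrt\delta$ for $t\ge1$. By (3.1) and Lemma 1(i),

$$\sum_{k\le\infty}\{1-(1-\delta)^{k-1}\}J_k=\lim_T\frac1{2T}\sum_{t\le T}p_{t-1}\asymp\sqrt\delta.$$

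Let $\tau(K)=\sum_{K<k\le\infty}J_k$. Taking $\delta=1/K$ gives $\tau(K)\le CK^{-1/2}$, and hence $\sum_{k\le K}kJ_k\le C\sqrt K$. It follows that $c\sqrt\delta\le C\delta\sqrt K+\tau(K)$. Taking $\delta$ to be a small multiple of $1/K$ gives $\tau(K)\asymp K^{-1/2}$.

Finally, (3.6) gives

$$\tfrac12N\tau(K_1)\le\mathcal I_N\le M\rho_0^{-K_2}+\frac{N\tau(K_2)}{1-\rho},$$

where $K_1=\lceil\log N/\log(1/\rho)\rceil$ and $K_2=\lfloor\log N/\{2\log(1/\rho_0)\}\rfloor$. Both sides have order $N/\sqrt{\log N}$. ∎

### 3.2 Spatially varying parameter

Let $\mathcal C$ be the class of twice continuously differentiable functions $\theta:\mathcal S\to\Theta$ whose second derivatives are bounded by a given positive constant. For $\mathbf s_0\in\mathcal S$, put

$$\mathcal R(\widetilde\theta)=\sup_{\theta(\cdot)\in\mathcal C}E\{\widetilde\theta-\theta(\mathbf s_0)\}^2.$$

We need one condition on the design.

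**B3** Whenever $b\to0$ and $Nb^2\to\infty$, the disc of radius $b$ about $\mathbf s_0$ contains $O(Nb^2)$ sites. For large $N$ there are weights $\ell_n$, supported on this disc, with $\sum_n\ell_n=1$, $\sum_n\ell_n(\mathbf s_n-\mathbf s_0)=0$ and $\max_n|\ell_n|=O\{(Nb^2)^{-1}\}$.

Local linear weights on a regular grid satisfy B3. Given initial estimators $\check\theta_n$, the smoothed estimator is $\widetilde\theta=\sum_n\ell_n\check\theta_n$.

**Theorem 3.** Let B1–B3 hold, $T\to\infty$ and $N^2/T\to\infty$.

(i) If $g_0$ and $\phi$ are affine, there is $c>0$ such that $T\mathcal R(\widetilde\theta)\ge c$ for every two-step estimator.

(ii) Suppose that $\phi$ is not constant and that $g(\cdot,\theta)$ is not affine for any $\theta\in\Theta$. Let $Nb^2\to\infty$ and $Tb^4\to0$. Then there are initial estimators $\theta_*+F_{v,a}$ whose smoothed version satisfies $T\mathcal R(\widetilde\theta)\to0$.

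**Theorem 4.** Let B1–B3 hold with $\phi(y)=y^\nu I(y>0)$, $0\le\nu\le1$. Let $T\to\infty$, $N^2/T\to\infty$ and $N\le T^{2-\eta}$ for some $\eta>0$. Smooth the estimators (2.4), with

$$\omega^2=\frac{2\log N}{1-\rho},\qquad b^6=\frac{\omega^{2\nu+1}}{NT}.$$

Then

$$\mathcal R(\widetilde\theta)=O\Big[\Big\{\frac{(\log N)^{\nu+1/2}}{NT}\Big\}^{2/3}\Big].$$

Every estimator based on the full data, two-step or not, has $\mathcal R\ge c(NT)^{-2/3}$.

**Remark 2.** (i) In Theorem 4 we have $J_1=\{E^*\phi(Y_t)\}^2>0$, so the $1/T$ term for smoothed least squares in Remark 1(i) does not vanish. For $N=T$, changing the first step lowers the mean squared error from order $T^{-1}$ to $T^{-4/3}$, up to logarithms.

(ii) The estimator (2.4) does not involve $\Gamma_1$, and any fixed positive lower bound for the nugget can replace $1-\rho$ in the choice of $\omega$. At a single site it is deliberately inefficient. What it gains is that the leading terms of its errors at different sites are almost uncorrelated.

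**Proof of Theorem 3.** (i) The class $\mathcal C$ contains the constant functions with values in $\Theta$. For these, $S^{(k)}=0$ when $k>2$, so (3.6) gives $\mathcal J\le\rho_0^{-2}ES^2\le CT$ for all $N$. Now apply (3.5), which holds for all $N$ and $T$.

(ii) Write $\theta_n=\theta(\mathbf s_n)$. By B3 and Taylor's theorem,

$$\sum_n|\ell_n|\le C,\qquad\sum_n\ell_n^2\le\frac C{Nb^2},\qquad\Big|\sum_n\ell_n\theta_n-\theta(\mathbf s_0)\Big|\le Cb^2.\tag{3.7}$$

Fix $K$ and take $v_k=\rho^{-\min(k,K)}$ and $a=1/J_v$. By Lemma 1(ii), uniformly in $L^2$,

$$\check\theta_n-\theta_n=U_n+o(T^{-1/2}),\qquad U_n=\frac1{TJ_v(\theta_n)}\sum_kv_kS_n^{(k)}.$$

Let $m_K=\min_\Theta J_v$. Since $\rho^kv_k\le1$, Lemma 1(i) gives

$$\sum_k\rho^k\|U_n^{(k)}\|_2^2\le\frac{1+o(1)}{Tm_K},\qquad EU_n^2\le\rho^{-K}\,\frac{1+o(1)}{Tm_K}.$$

By (3.1) and the Cauchy–Schwarz inequality, the first bound also applies to $|E(U_nU_{n'})|$ for $n\ne n'$. With (3.7) this yields $\limsup T\mathcal R(\widetilde\theta)\le C/m_K$, where $C$ does not depend on $K$.

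As $K\to\infty$, the continuous functions $J_v$ increase to infinity at every point of $\Theta$, by Lemma 2. Compactness gives $m_K\to\infty$. Letting $K$ grow slowly with $T$ completes the proof. ∎

**Proof of Theorem 4.** At site $n$, put

$$A_n=\frac1T\sum_{t\ge2}\psi(\omega Y_{t-1})\varepsilon_t,\qquad D_n=\frac1T\sum_{t\ge2}\psi(\omega Y_{t-1})\phi(Y_{t-1}).$$

The ratio (2.4) equals $\theta_n+A_n/D_n$.

For $t\ge1$, the density $p_t$ of $Y_t$ is a location mixture of standard normal densities. It is therefore bounded and Lipschitz, and $p_t(0)\ge c$ by Jensen's inequality and the bound on $EY_{t-1}^2$. Hence

$$E\{\psi(\omega Y_t)\phi(Y_t)\}=\omega^{-\nu-1}\Big\{p_t(0)\int_0^\infty y^\nu\psi(y)dy+O(\omega^{-1})\Big\},\qquad E\psi(\omega Y_t)^2\le\frac C\omega.$$

Thus $|ED_n|\ge c\omega^{-\nu-1}$ for large $\omega$.

Put $U_n=A_n/ED_n$ and $V_n=D_n/ED_n-1$. If $|U_n|$ and $|V_n|$ are at most $1/4$, no truncation occurs and $\check\theta_n-\theta_n=U_n/(1+V_n)$. Otherwise $\check\theta_n-\theta_n$ is bounded and $U_n^2+V_n^2\ge1/16$. In both cases

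$$|\check\theta_n-\theta_n-U_n|\le C(U_n^2+V_n^2).$$

The functions $\psi(\omega y)$ and $\psi(\omega y)\phi(y)$ are bounded uniformly in $\omega\ge1$. So (3.3) gives

$$\|\check\theta_n-\theta_n-U_n\|_2\le C\omega^{2\nu+2}/T.$$

Since $A_n$ is an average of martingale differences, $EU_n^2\le C\omega^{2\nu+1}/T$.

For $n\ne n'$, the cross terms at different times vanish, and

$$E(A_nA_{n'})=\frac{R_{nn'}}{T^2}\sum_{t\ge2}E\big[\psi\{\omega Y_{t-1}(\mathbf s_n)\}\,\psi\{\omega Y_{t-1}(\mathbf s_{n'})\}\big].$$

Condition on everything except the two nugget variables at time $t-1$. The expectation factorizes. Because $\psi$ has no frequency in $(-1,1)$, each factor is at most $Ce^{-(1-\rho)\omega^2/2}=C/N$ in absolute value. Hence $|E(U_nU_{n'})|\le C\omega^{2\nu+2}/(TN^2)$.

Our choice of $b$ satisfies $b\to0$ and $Nb^2\to\infty$. Combining the bounds with (3.7),

$$\mathcal R(\widetilde\theta)\le C\Big(b^4+\frac{\omega^{2\nu+1}}{TNb^2}+\frac{\omega^{2\nu+2}}{TN^2}+\frac{\omega^{4\nu+4}}{T^2}\Big).$$

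The first two terms are equal. The last two are of smaller order, the last because $N\le T^{2-\eta}$. This proves the upper bound.

For the lower bound, take $b=(NT)^{-1/6}$. Compare a constant $\theta_0$ in the interior of $\Theta$ with $\theta_0+\delta b^2\chi\{(\mathbf s-\mathbf s_0)/b\}$, where $\chi$ is smooth, supported in the unit disc, and equal to 1 at the origin. For a small fixed $\delta$, both functions belong to $\mathcal C$.

The Kullback–Leibler divergence between the two laws is $\frac12\sum_tE(\boldsymbol\Delta_t^\tau\mathbf R^{-1}\boldsymbol\Delta_t)$, where $\boldsymbol\Delta_t$ is the difference of the conditional mean vectors. Since $\mathbf R^{-1}$ has norm at most $1/(1-\rho)$, B3 bounds the divergence by $CT\cdot Nb^2\cdot b^4=C$. The two-point inequality (Tsybakov 2009, Theorem 2.2) gives $\mathcal R\ge cb^4=c(NT)^{-2/3}$. ∎

## References

Amari, S. (1989). Fisher information under restriction of Shannon information in multi-terminal situations. *Annals of the Institute of Statistical Mathematics*, **41**, 623–648.

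Boas, R.P. (1954). *Entire Functions*. Academic Press, New York.

Chang, Y. (2002). Nonlinear IV unit root tests in panels with cross-sectional dependency. *Journal of Econometrics*, **110**, 261–292.

Chudik, A. and Pesaran, M.H. (2015). Common correlated effects estimation of heterogeneous dynamic panel data models with weakly exogenous regressors. *Journal of Econometrics*, **188**, 393–420.

Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Hairer, M. and Mattingly, J.C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109–117. Birkhäuser, Basel.

Han, T.S. and Amari, S. (1998). Statistical inference under multiterminal data compression. *IEEE Transactions on Information Theory*, **44**, 2300–2324.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge.

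Lu, Z., Steinskog, D.J., Tjøstheim, D. and Yao, Q. (2009). Adaptively varying-coefficient spatiotemporal models. *Journal of the Royal Statistical Society B*, **71**, 859–880.

Lu, Z., Tjøstheim, D. and Yao, Q. (2008). Spatial smoothing, nugget effect and infill asymptotics. *Statistics and Probability Letters*, **78**, 3145–3151.

Matheron, G. (1976). A simple substitute for conditional expectation: the disjunctive kriging. In *Advanced Geostatistics in the Mining Industry*, 221–236. Reidel, Dordrecht.

Norkutė, M., Sarafidis, V., Yamagata, T. and Cui, G. (2021). Instrumental variable estimation of dynamic linear panel data models with defactored regressors and a multifactor error structure. *Journal of Econometrics*, **220**, 416–446.

Pólya, G. (1926). On an integral function of an integral function. *Journal of the London Mathematical Society*, **1**, 12–15.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

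Zhang, W., Yao, Q., Tong, H. and Stenseth, N.C. (2003). Smoothing for spatiotemporal models and its application to modeling muskrat–mink interaction. *Biometrics*, **59**, 813–821.
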